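# Adversarially Robust Kernel Methods Require $\exp(d^{\Omega(1)})$ Samples on Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bernoulli model of Schmidt, Santurkar, Tsipras, Talwar and Mądry, one sample suffices for standard generalization. One sample also suffices for $\ell_\infty$-robust generalization if the classifier thresholds its input, whereas linear classifiers need about $\sqrt d$ samples and tolerate only vanishing perturbations. We show that the gap is far wider for general-purpose non-linear methods. At any fixed perturbation radius, every kernel classifier built on at most $\exp(d^{1/80})$ training points has robust error at least $\frac12-o(1)$. This holds simultaneously for all rotation-invariant kernels and all coefficients, with no assumption on norm, margin or smoothness. With $4^d$ samples the Gaussian kernel is robust. If the training points are replaced by Gaussian random centers, then $d^{\Theta(\log d)}$ centers are necessary and sufficient. The larger cost of binary centers comes from the wave equations satisfied by their ridge functions.

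## 1 Introduction

An accurate classifier can often be fooled by a small change to its input [19]. Schmidt et al. [18] showed that part of the cost of preventing this is statistical: in a mixture of two Gaussians in $\mathbb R^d$, robustness raises the sample complexity from one to about $\sqrt d$.

Their second example, the Bernoulli model, is a caricature of black-and-white images. Each class is a noisy copy of a vertex of the hypercube. Linear classifiers need about $\sqrt d$ samples to withstand perturbations of order $d^{-1/4}$, and cannot withstand much larger ones. A classifier that first rounds every coordinate to $\pm1$ withstands any radius below $1$ after a single sample. Schmidt et al. conclude that non-linearity is essential on such data. They also ask whether gaps wider than $\sqrt d$ occur when the model class contains a robust classifier.

Rounding is tailored to the data. The standard non-linearity that is not tailored is a rotation-invariant kernel, such as the Gaussian kernel or the neural tangent kernel of a fully connected network. This leads to our question:

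> *How many samples does a general-purpose kernel method need to match the robustness that a threshold obtains from one?*

We prove that the answer lies between $\exp(d^{1/80})$ and $4^d$. So the Bernoulli model, with its parameters unchanged, exhibits a gap of $1$ versus $\exp(d^{\Omega(1)})$ for a widely used model class that does contain robust classifiers. The lower bound holds even if the learner knows the distribution and chooses the kernel and coefficients optimally.

For random features we determine the cost up to a constant in the exponent. With Gaussian random centers, $d^{\Theta(\log d)}$ centers are necessary and sufficient. Centers drawn from the data are therefore much worse than centers that ignore it.

### 1.1 A motivating example: Thresholding with a Gaussian kernel

A kernel expansion can imitate rounding if it has a center at every vertex. For $\hat w,u\in\mathbb R^d$ and $\lambda>0$,

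$$\sum_{x\in\{\pm1\}^d}\langle \hat w,x\rangle\, e^{-\lambda\|x-u\|_2^2/2}=e^{-\lambda(d+\|u\|_2^2)/2}\prod_{l}2\cosh(\lambda u_l)\cdot\sum_i \hat w_i\tanh(\lambda u_i). \tag{1}$$

The sign of the right side is a linear classifier applied to softly thresholded coordinates.

One might expect far fewer centers to suffice. The threshold can be replaced by a polynomial of degree $O(\log d)$, and on the sphere kernel methods learn polynomials of degree $k$ from roughly $d^k$ samples [8]. This suggests $d^{O(\log d)}$ samples. We show that the prediction is correct for Gaussian centers and wrong for the training points.

### 1.2 Outline of the paper

Section 2 states our results. Section 3 describes the lower bound for general centers, and Section 4 explains why binary centers are more expensive. Sections 5 and 6 discuss earlier work and open questions. The appendices contain complete proofs.

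## 2 Theoretical Results

We use the setting of [18].

**Definition 1 (Bernoulli model).** Let $\theta\in\{\pm1\}^d$ and $0<\tau<\frac12$. A sample $(x,y)$ has a uniform label $y\in\{\pm1\}$. Given $y$, the coordinates of $x\in\{\pm1\}^d$ are independent, and $x_i=y\theta_i$ with probability $\frac12+\tau$.

**Definition 2 (Robust classification error).** Let $\mathcal B(x)=\{u:\|u-x\|_\infty\le\varepsilon\}$. The robust error of $f:\mathbb R^d\to\{\pm1\}$ is $\mathbb P[\exists u\in\mathcal B(x):f(u)\ne y]$.

Throughout, $\tau=2d^{-1/4}$ and $d$ is sufficiently large. Except in Theorem 6, the radius $\varepsilon\in(0,1)$ is fixed. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\varepsilon$ and may change from line to line. "With high probability" means with probability $1-o(1)$. We set $\operatorname{sgn}(0)=-1$.

**Definition 3 (Kernel classifier).** A kernel classifier with centers $w_1,\dots,w_N\in\mathbb R^d$ is a function $f=\operatorname{sgn}F$, where

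$$F(u)=\sum_{j=1}^N\phi_j\big(\langle w_j,u\rangle,\|u\|_2\big)$$

and the $\phi_j:\mathbb R^2\to\mathbb R$ are arbitrary locally bounded Borel functions.

A kernel $\kappa(w,u)$ that is invariant under orthogonal transformations depends only on $\langle w,u\rangle$, $\|w\|_2$ and $\|u\|_2$. The definition therefore covers $\operatorname{sgn}(\alpha_0+\sum_j\alpha_j\kappa(w_j,u))$ for Gaussian, Laplace and polynomial kernels, and for fully connected neural tangent kernels of any depth. It also allows a different kernel at each center.

### 2.1 Training points as centers

Support vector machines, kernel ridge regression and kernel logistic regression output classifiers centered at the training points. So does any robust training procedure that fits the coefficients of such an expansion.

**Standard generalization.** With high probability, the one-sample classifier $\operatorname{sgn}\langle y_1x_1,\cdot\rangle$ has standard error below 1% ([18], or Fact 13 below). The Gaussian kernel achieves this with one sample $x_\pm$ from each class, because $\kappa(x_+,u)-\kappa(x_-,u)$ has the sign of $\langle x_+-x_-,u\rangle$.

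**Robust generalization.** Our main result is the following.

**Theorem 4.** *Draw $n\le\exp(d^{1/80})$ samples from the Bernoulli model with any $\theta$. With high probability, every kernel classifier with centers $x_1,\dots,x_n$ has robust error at least $\frac12-O(d^{-1/80})$.*

A constant classifier has robust error $\frac12$, so this error level is optimal. With enough data, the model class does contain robust classifiers.

**Theorem 5.** *From $n\ge4^d$ samples one can construct, with high probability, a Gaussian-kernel classifier centered at the training points with robust error at most 1%.*

Theorem 4 does not extend to all vanishing radii. Linear classifiers fail beyond radius $3\tau$ [18], while kernel classifiers reach radius of order $\sqrt\tau$ at polynomial cost.

**Theorem 6.** *Let $\varepsilon\le\sqrt\tau/2$. From $n\ge54d^3$ samples one can construct, with high probability, a kernel classifier centered at the training points with robust error $o(1)$.*

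### 2.2 Random centers

A random feature model draws its centers independently of the data.

**Theorem 7.** *Let $w_1,\dots,w_N\sim\mathcal N(0,I)$ be independent.*

1. *If $N\le d^{c\log d}$, then with high probability every kernel classifier with these centers has robust error at least $\frac12-O(d^{-1/80})$, for every $\theta$.*
2. *If $N\ge d^{C\log d}$, then with high probability one sample suffices to construct a kernel classifier with these centers and robust error at most 1%.*

The proof shows that $(d+1)^k$ random centers represent every polynomial of degree $k$. Hence the least degree of a polynomial whose sign has robust error at most 1% is $\Theta(\log d)$.

## 3 Lower Bounds for General Centers

Both lower bounds follow from one deterministic statement about the centers. Put $L=d^{1/80}$, so that $\tau=2L^{-20}$.

**Definition 8 (Incoherence).** Vectors $w_1,\dots,w_N\in\mathbb R^d$ are incoherent if, for all $j$ and $l$,

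$$\|w_j\|_\infty\le L\qquad\text{and}\qquad\big|\langle w_j,w_l\rangle-d\,\mathbb I[j=l]\big|\le dL^{-4}.$$

**Theorem 9.** *Let $w_1,\dots,w_N$ be incoherent. Assume that either*

- *(a) every $w_j$ lies in $\{\pm1\}^d$ and $N\le e^L$, or*
- *(b) $N\le d^{c\log d}$.*

*Then, for every $\theta$, every kernel classifier with these centers has robust error at least $\frac12-O(1/L)$.*

The proof is in Appendix B. We outline it here.

Flipping a random $O(\tau)$ fraction of the bits turns a positive example $x$ into a negative example $x'$. We show that a classifier that is robustly positive at $x$ is rarely robustly negative at $x'$. The adversary cannot flip a bit, but it can imitate the effect of a flip on a restricted space of functions. For a block of $B$ coordinates, let

$$U_0=\{a\in\mathbb R^B:\|a\|_2^2=B,\ \|a-(1,1,\dots,1)\|_\infty\le\varepsilon\},$$

and define $U_1$ in the same way around $(-1,1,\dots,1)$. The norm is held fixed because a kernel classifier can read it.

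**Definition 10 (Flip gadget).** A flip gadget for a space $\mathcal V$ of functions on $\mathbb R^B$ consists of a finitely supported signed measure $\sigma$ on $U_0$ and the uniform distribution $\nu_1$ on a finite subset of $U_1$, such that

$$\int H\,d\sigma=\int H\,d\nu_1\qquad\text{for all }H\in\mathcal V.$$

Its *cost* is $|\sigma|(U_0)$. Its *size* is the larger of the two support sizes.

Although $\sigma$ is signed, flips are rare. A suitable distribution on $U_0$ remains a distribution after we mix in a small multiple of $\sigma$, provided that the cost is moderate. Interpolation on a circle gives a gadget for all polynomials.

**Lemma 11.** *For $m\ge1$, the polynomials of degree at most $m$ on $\mathbb R^2$ have a flip gadget of size at most $2m+1$ and cost at most $(4\pi e/\varepsilon)^{2m}$.*

Two obstacles remain. First, $F$ need not be a polynomial, and its terms may be huge and cancel. We place the blocks on a small fraction of the coordinates and add noise to the rest. Incoherence forces large cancellations to occur only among the low-degree parts of the $\phi_j$. This yields a low-degree polynomial $Q$ in the block coordinates that inherits the robust signs of $F$.

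Second, a gadget matches only expectations. A few points $x'$ at which the classifier is not robust could dominate an expectation. We therefore condition on the event that $x'$ is robustly negative. By hypercontractivity, if this event is not too rare, the conditioning barely changes the imitating measure near $x$. The same expectation of $Q$ would then be both positive and non-positive.

## 4 Lower Bounds for Binary Centers

Lemma 11 is affordable only for $m=O(\log d)$, which gives case (b) of Theorem 9. For binary centers, the relevant space is smaller:

$$\mathcal W_{B,m}=\operatorname{span}\{a\mapsto\langle w,a\rangle^r:\ w\in\{\pm1\}^B,\ 0\le r\le m\}.$$

For this space the cost does not grow with the degree.

**Lemma 12.** *For every $m\ge1$ there is $B=O(m^2)$ such that $\mathcal W_{B,m}$ has a flip gadget of cost $O(1)$ and size $e^{O(m^2)}$.*

The reason is that $w_i^2=1$ for every $i$, so each $H\in\mathcal W_{B,m}$ satisfies the wave equations

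$$\partial_1^2H=\partial_2^2H=\dots=\partial_B^2H.$$

Curvature in the first coordinate forces the same curvature in all the others. When $B\gg m^2$, Markov's inequality for polynomials shows that this is impossible unless $H$ is nearly affine in the first coordinate, relative to its size nearby. An affine function can be extrapolated from $[1-\varepsilon,1]$ to $-1$ at constant cost.

This reasoning changes the norm of the input, which a gadget must not do. On the sphere its conclusion is in fact false: the classifier in Theorem 6 uses the norm to isolate a cubic term. The main work in Lemma 12 is to show that the cubic is the only exception. After symmetrizing the other coordinates, $H$ is close to $A_0+A_1a_1+A_3a_1^3$, and three points still suffice for extrapolation.

## 5 Related Work

We concentrate on separations between standard and robust learning. To our knowledge, no earlier superpolynomial separation covers all rotation-invariant kernels and all coefficients on a fixed, explicit distribution.

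- Schmidt et al. [18] introduced the model and proved the results for linear and thresholded classifiers. Their Gaussian bounds were sharpened in [1, 6]. Coupling the two classes is a standard device in this line of work [1].

- Nakkiran [14] uses the Bernoulli model with constant bias to separate linear classifiers from robust ones. His exponential separation uses a different distribution, in which a fragile feature reveals the value of a hard function.

- Bhattacharjee, Jha and Chaudhuri [2] obtain a gap linear in $d$ for linear classifiers on separated data. Montasser, Hanneke and Srebro [13] construct VC classes that cannot be learned robustly by any proper rule.

- Li et al. [11] prove exponential lower bounds on network size, and Prach and Lampert [17] prove them for sample size. Both use families of distributions whose robust labelings encode exponentially many arbitrary bits. Our distribution has $d$ bits of parameters, and the lower bound survives revealing them.

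- Bubeck, Price and Razenshteyn [5] show that polynomially many samples suffice for unrestricted learners on succinctly described families. A superpolynomial gap for such a family must therefore restrict the learner. They prove one for statistical query algorithms on a specially constructed distribution, using moment matching.

- Hassani and Javanmard [9] and Bombari, Kiyani and Mondelli [3] analyze the robustness of random feature and tangent models under particular training rules. Our lower bounds do not depend on the training rule.

**The polynomial barrier.** With polynomially many samples, rotation-invariant kernel regression behaves like low-degree polynomial regression [7, 8]. Lemma 15 is a local, sign-preserving form of this idea. The cited results concern squared loss, and lower bounds for linear methods are generally harder to prove under zero-one loss [10]. The barrier alone cannot give Theorem 4, because degree $O(\log d)$ is enough for robustness. That ridge functions with prescribed directions satisfy differential equations is classical [16].

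## 6 Discussion and Future Directions

The lower bound of [18] for linear classifiers extends to every rotation-invariant kernel method, and the resulting gap exceeds every quasi-polynomial. Both restrictions in Theorem 4 are needed. A kernel that rounds its inputs is robust from one sample, and so is a classifier whose centers are the coordinate vectors. This is consistent with the observation that robust MNIST networks learn single-pixel thresholding filters [12].

**Future directions.** We leave three questions open.

**The exact exponent.** We have not optimized the exponent $1/80$, and our bound is meaningful only asymptotically. We do not know whether $2^{\Omega(d)}$ samples are necessary.

**The critical radius.** Theorem 6 gives polynomial sample complexity up to radius of order $d^{-1/8}$. Is this where the polynomial regime ends?

**Adversarial examples as centers.** Some training procedures add many perturbed copies of each sample as new centers. Such centers are not incoherent, so our theorems do not cover them.

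## A Omitted proofs for the upper bounds

We start from the one-sample bound of [18], stated with a margin.

**Fact 13.** *Let $\hat w=y_1x_1$. With high probability over this sample, $\mathbb P_{(x,y)}[y\langle\hat w,x\rangle\le4\sqrt d]\le e^{-8}$. On this event, $\operatorname{sgn}\sum_i\hat w_ig(u_i)$ has robust error below 1% for every $g$ satisfying $|g(t)-\operatorname{sgn}t|\le d^{-1/2}$ whenever $\big||t|-1\big|\le\varepsilon$.*

*Proof.* By Hoeffding's inequality, $\langle\hat w,\theta\rangle\ge\tau d$ with probability at least $1-e^{-\tau^2d/2}$. Then $y\langle\hat w,x\rangle$ has mean at least $2\tau^2d=8\sqrt d$, and Hoeffding's inequality gives the first claim. For $u\in\mathcal B(x)$, the sum $\sum_i\hat w_ig(u_i)$ is within $\sqrt d$ of $\langle\hat w,x\rangle$. ∎

*Proof of Theorem 5.* Every vertex has probability at least $3^{-d}$, so with high probability all vertices occur in the sample. Use (1) with $\lambda=(\log d)/(1-\varepsilon)$ and apply Fact 13. ∎

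*Proof of Theorem 6.* With high probability, the coordinatewise majority of the vectors $y_jx_j$ equals $\theta$. Put $\phi(t,r)=t^3-3r^2t+6t$. For uniform $z\in\{\pm1\}^d$ we have $\mathbb E[z_i\langle z,u\rangle^3]=3u_i\|u\|_2^2-2u_i^3$. Therefore

$$\mathbb E_z\big[\langle\theta,z\rangle\,\phi(\langle z,u\rangle,\|u\|_2)\big]=4\sum_i\theta_ig(u_i),\qquad g(t)=\frac{3t-t^3}{2}. \tag{2}$$

If $u\in\mathcal B(x)$, then $|g(u_i)-x_i|\le2\varepsilon^2\le\tau/2$. Also $y\langle\theta,x\rangle\ge\tau d$ with probability $1-o(1)$. So the sign of (2) has robust error $o(1)$.

It remains to write (2) using the training points. A nonzero multilinear polynomial of degree at most three is nonzero at a fresh sample with probability at least $1/27$. To see this, condition on the label and on all coordinates outside a monomial of top degree. These polynomials form a space of dimension at most $d^3$, and each sample shrinks the subspace vanishing on the earlier samples with probability at least $1/27$, until it is zero.

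Thus, with high probability, evaluations at the training points span the dual space. In particular there are $\alpha_j$ with $\mathbb E_z[\langle\theta,z\rangle h(z)]=\sum_j\alpha_jh(x_j)$ for all cubics $h$. Apply this to $h(z)=\phi(\langle z,u\rangle,\|u\|_2)$. ∎

*Proof of Theorem 7, part 2.* Write $\operatorname{sgn}t=\frac t2\big(1-(1-t^2/4)\big)^{-1/2}$. The binomial series converges geometrically on $\big||t|-1\big|\le\varepsilon$. Truncating it gives a polynomial $g$ of degree $k=O(\log d)$ that satisfies the condition of Fact 13.

The functions $(1+\langle w,\cdot\rangle)^k$ span the polynomials of degree at most $k$. A proper subspace contains such a function only when $w$ lies in the zero set of a nonzero polynomial. Hence $\binom{d+k}{k}\le(d+1)^k$ Gaussian centers almost surely give a basis. Expand $\sum_i\hat w_ig(u_i)$ in this basis. ∎

## B Omitted proofs for the lower bounds

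Section B.1 replaces a sum of ridge functions by a polynomial. Section B.2 constructs the gadgets. Section B.3 combines them to prove Theorem 9, and then deduces Theorems 4 and 7.

### B.1 Reduction to polynomials

Let $L$ be large and $L^{40}\le D\le L^{80}$. Let $g$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. For a unit vector $e$, the variable $y=\langle e,g\rangle$ has density $p(y)=p_D(y)\propto(1-y^2/D)^{(D-3)/2}$ and satisfies $\mathbb P[|y|\ge s]\le2e^{-s^2/2}$.

**Fact 14.** *Let $e'$ be a unit vector with $|\langle e,e'\rangle|\le L^{-3}$, and let $y'=\langle e',g\rangle$.*

1. *For real $|t|\le2L$ and complex $|\mu|\le1/L$, the function $p(t-\mu)$ is holomorphic in $\mu$, and $c\,p(t)\le|p(t-\mu)|\le Cp(t)$.*
2. *For real $|y'|\le2L$, the conditional density $p(y'\mid y)$ extends holomorphically to $|y|\le L^2$, with modulus at most $Cp(y')$. For real $|y|\le2L$, we have $\mathbb P[|y'|>L-1\mid y]\le2e^{-L^2/3}$.*
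3. *If $P$ is a polynomial of degree at most $m$, then $\mathbb E[P(g)\mid y]$ is a polynomial of degree at most $m$ in $y$. Moreover, $\|P\|_\infty\le(D+1)^m\|P\|_1$ on the sphere.*

*Proof.* For complex $|z|\le3L$, both $p_D(z)$ and $p_{D-1}(z)$ equal $\exp(-z^2/2+O(1))$. This gives part 1.

Put $\rho=\langle e,e'\rangle$ and $s^2=(1-\rho^2)(D-y^2)/(D-1)$. Then

$$p(y'\mid y)=s^{-1}p_{D-1}\big((y'-\rho y)/s\big).$$

For $|y|\le L^2$ we have $s=1+O(L^{-6})$ and $|\rho y|\le1/L$. The density estimate and the tail bound give part 2.

For part 3, write $g=ye+\sqrt{D-y^2}\,\omega$ with $\omega$ a uniform unit vector orthogonal to $e$. Odd powers of the square root vanish in expectation. Finally, by rotation invariance, the reproducing kernel of the polynomials of degree at most $m$ is constant on the diagonal. Its value there is the dimension of the space, which is at most $(D+1)^m$. So $\|P\|_\infty^2\le(D+1)^m\|P\|_2^2\le(D+1)^m\|P\|_\infty\|P\|_1$. ∎

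**Lemma 15.** *Let $1\le m\le L$ and $M\le L^{m/2}$ be integers. Let $e_1,\dots,e_M\in\mathbb R^D$ be unit vectors with $|\langle e_j,e_l\rangle|\le L^{-3}$ for $j\ne l$. Let $\varphi_j:\mathbb R\to\mathbb R$ be locally bounded and Borel. Put*

$$F_\mu(g)=\sum_j\varphi_j(\mu_j+\langle e_j,g\rangle),\qquad Z=\{g:\|g\|_2=\sqrt D,\ \max_j|\langle e_j,g\rangle|\le2L\}.$$

*There are polynomials $q_j$ of degree at most $m$ such that, for all $\mu\in\mathbb R^M$ with $\|\mu\|_\infty\le L^{-2}$:*

- *if $F_\mu>0$ on $Z$, then $\sum_jq_j(\mu_j)>0$;*
- *if $F_\mu\le0$ on $Z$, then $\sum_jq_j(\mu_j)\le0$.*

*Proof.* Let $I=[-L,L]$ and $\|\psi\|_I=\int_I|\psi|\,p$. Choose a polynomial $P_j$ of degree at most $m$ that minimizes $\|\varphi_j-P_j\|_I$. Put

$$\psi_j=(\varphi_j-P_j)\mathbb I_I,\qquad\Psi=\sum_j\|\psi_j\|_I.$$

These choices do not depend on $\mu$. Now fix $\mu$, and write

$$t_j=\mu_j+\langle e_j,g\rangle,\qquad P=\sum_jP_j(t_j),\qquad\tilde F=P+\sum_j\psi_j(t_j).$$

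On the event $\Omega=\{t_j\in I\text{ for all }j\}\subseteq Z$ we have $\tilde F=F_\mu$.

*Step 1: The residuals cannot cancel.* Fix $j$ and let $y=\langle e_j,g\rangle$. For $l\ne j$,

$$\mathbb E[\psi_l(t_l)\mid y]=\int_I\psi_l(t)\,p(t-\mu_l\mid y)\,dt.$$

By Fact 14, this is holomorphic on $|y|\le L^2$ and bounded there by $C\|\psi_l\|_I$. By Cauchy's estimates, on $|y|\le2L$ it is within $C(2/L)^{m+1}\|\psi_l\|_I$ of its Taylor polynomial of degree $m$. Together with part 3 of Fact 14, this gives, for $t\in I$,

$$\mathbb E[\tilde F\mid t_j=t]=\psi_j(t)+(\text{a polynomial of degree}\le m)+O\big((2/L)^{m+1}\Psi\big).$$

Adding such a polynomial cannot decrease $\|\psi_j\|_I$, by the choice of $P_j$. The density of $t_j$ on $I$ is comparable to $p$. Hence

$$\|\psi_j\|_I\le C\|\tilde F\|_1+C(2/L)^{m+1}\Psi.$$

Sum over $j$. Since $M(2/L)^{m+1}=o(1)$, we obtain

$$\Psi\le CM\|\tilde F\|_1,\qquad\text{and so}\qquad\|P\|_1\le\|\tilde F\|_1+C\Psi\le CM\|\tilde F\|_1. \tag{3}$$

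*Step 2: The complement of $\Omega$ is negligible.* The probability of $\Omega^c$ is at most $2Me^{-L^2/3}$. The same bound holds conditionally on any value $t_j\in I$. By Fact 14 and (3),

$$\mathbb E\big[|\tilde F|\,\mathbb I_{\Omega^c}\big]\le2Me^{-L^2/3}\big(\|P\|_\infty+C\Psi\big)\le CM^2(D+1)^me^{-L^2/3}\|\tilde F\|_1\le\tfrac18\|\tilde F\|_1. \tag{4}$$

The last step uses $M^2(D+1)^m=e^{O(L\log L)}$.

*Step 3: The expectation is nearly a polynomial.* The quantity $\mathbb EP_j(t_j)$ is a polynomial of degree at most $m$ in $\mu_j$. The quantity $\mathbb E\psi_j(t_j)=\int_I\psi_j(t)p(t-\mu_j)\,dt$ is holomorphic on $|\mu_j|\le1/L$ and bounded by $C\|\psi_j\|_I$. Let $q_j$ be the first quantity plus the degree-$m$ Taylor polynomial at zero of the second. For $\|\mu\|_\infty\le L^{-2}$, Cauchy's estimates and (3) give

$$\Big|\mathbb E\tilde F-\sum_jq_j(\mu_j)\Big|\le CL^{-m-1}\Psi\le\tfrac18\|\tilde F\|_1. \tag{5}$$

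If $F_\mu>0$ on $Z$, then (4) gives $\mathbb E\tilde F\ge\frac34\|\tilde F\|_1>0$. If $F_\mu\le0$ on $Z$, it gives $\mathbb E\tilde F\le-\frac34\|\tilde F\|_1$. In both cases (5) finishes the proof. ∎

### B.2 Flip gadgets

*Proof of Lemma 11.* On the circle $a(\alpha)=\sqrt2(\cos\alpha,\sin\alpha)$, a polynomial of degree at most $m$ is a trigonometric polynomial of degree at most $m$. Let $\nu_1$ be the point mass at $a(3\pi/4)=(-1,1)$. The nodes $\alpha_j=\pi/4+j\varepsilon/(4m)$, for $0\le j\le2m$, give points of $U_0$. Let $\sigma$ give $a(\alpha_j)$ the interpolation weight

$$\prod_{l\ne j}\frac{\sin((3\pi/4-\alpha_l)/2)}{\sin((\alpha_j-\alpha_l)/2)}.$$

Since $|\sin(t/2)|\ge|t|/\pi$ for $|t|\le\pi$, the cost is at most

$$\sum_j\frac{(4\pi m/\varepsilon)^{2m}}{j!\,(2m-j)!}=\frac{(8\pi m/\varepsilon)^{2m}}{(2m)!}\le(4\pi e/\varepsilon)^{2m}.\qquad∎$$

*Proof of Lemma 12.* Fix a closed cap $V$ of positive radius in the sphere $\{v\in\mathbb R^6:\|v\|_2^2=6\}$ such that every $v\in V$ has six distinct coordinates, all in $[1-\varepsilon,1+\varepsilon]$. Let $\rho\le\frac14$ be a small constant, chosen below. Put $b=\lceil m^2\rho^{-7}\rceil$ and $B=6b+2$. In Steps 1–3, the constants $C$ do not depend on $m$ or $\rho$.

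For $s\in[-1,1]$ and $v\in V$, let $s'=\sqrt{2-s^2}$ and

$$a(s,v)=(s,\ s',\ v_1,\dots,v_1,\ \dots,\ v_6,\dots,v_6),$$

where each $v_k$ occurs $b$ times. For $H\in\mathcal W_{B,m}$, let $\bar H(s,v)$ be the average of $H$ over all rearrangements of the last $B-1$ coordinates of $a(s,v)$. These points lie in $U_1$ if $s=-1$. They lie in $U_0$ if $s\in\Sigma=\{1,1-\varepsilon/2,1-\varepsilon\}$, because $1\le s'\le2-s$. We will prove

$$\sup_{v\in V}|\bar H(-1,v)|\le C\sup_{s\in\Sigma,\,v\in V}|\bar H(s,v)|. \tag{6}$$

*Step 1: A generating function.* Work in $\mathbb R[[X,Y]]$, and give the monomial $X^iY^j$ the weight $i+2j$. Call a linear functional *admissible* if it depends only on the terms of weight at most $m$. Put $T=X^2+Y$ and

$$\mathrm{ch}(u)=\sum_{j\ge0}\frac{T^ju^{2j}}{(2j)!},\qquad\mathrm{sh}(u)=\sum_{j\ge0}\frac{T^ju^{2j+1}}{(2j+1)!},\qquad\chi(u)=\mathrm{ch}(u)+X\,\mathrm{sh}(u).$$

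For $w\in\{\pm1\}^B$, substituting $T=t^2$ gives

$$e^{t\langle w,a\rangle}=\prod_l\big(\mathrm{ch}(a_l)+tw_l\,\mathrm{sh}(a_l)\big).$$

Let $\omega_i$ be the average of $\prod_{l\in A}w_l$ over the $i$-element sets $A\subseteq\{2,\dots,B\}$, with $\omega_i=0$ for $i\ge B$. After averaging over permutations, the product over $l\ge2$ becomes the image of $\prod_{l\ge2}\chi(a_l)$ under the linear map $X^iT^j\mapsto\omega_it^{i+2j}$.

Extract the coefficients of $t^r$ for $r\le m$ and take linear combinations. With $\Phi(v)=\prod_{k=1}^6\chi(v_k)^b$, this shows that $\bar H(s,v)$ is one admissible functional applied to $\mathrm{ch}(s)\chi(s')\Phi(v)$ plus another applied to $\mathrm{sh}(s)\chi(s')\Phi(v)$. Composing a functional with multiplication by $e^Y$ keeps it admissible. So there are admissible $\Lambda_0,\Lambda_1$, depending only on $H$, with

$$\bar H(s,v)=\Lambda_0[G_0\Phi(v)]+\Lambda_1[G_1\Phi(v)], \tag{7}$$

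where $G_0=e^{-Y}\mathrm{ch}(s)\chi(s')$ and $G_1=e^{-Y}\mathrm{sh}(s)\chi(s')$.

In each of $G_0$ and $G_1$, the absolute values of the coefficients sum to at most an absolute constant. Since $s^2+s'^2=2$, the coefficients of the monomials $1$ and $Y$ are

$$1\text{ and }0\ \text{ in }G_0,\qquad s\text{ and }-s^3/3\ \text{ in }G_1. \tag{8}$$

*Step 2: All other monomials are negligible.* Fix an admissible $\Lambda$ and define the seminorm $\|G\|=\sup_{v\in V}|\Lambda[G\Phi(v)]|$. We claim that, for $\rho$ small enough,

$$\|\mathfrak m\|\le\rho^{\operatorname{wt}(\mathfrak m)}\|1\|\qquad\text{for every monomial }\mathfrak m\ne Y. \tag{9}$$

The part of $\chi(u)$ of weight $r$ is proportional to $u^r$. Hence $\Lambda[G\Phi(v)]$ is a polynomial of degree at most $m$ in $v$. Its tangential gradient on $V$ therefore has norm at most $Cm^2\|G\|$. This is Markov's inequality on a cap. It follows from Videnskii's inequality [4, §5.1], which states that a trigonometric polynomial $h$ of degree $m$ satisfies $\sup_J|h'|\le C_{|J|}m^2\sup_J|h|$ on an interval $J$. One applies it along five great-circle arcs of fixed length in $V$ that leave $v$ in uniformly independent directions.

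Write $\chi'(u)/\chi(u)=\sum_{i\ge1}r_iu^{i-1}$. Since $\chi''=T\chi$, we have $(\chi'/\chi)'=T-(\chi'/\chi)^2$. Thus

$$r_1=X,\qquad r_2=Y,\qquad r_{i+1}=-\frac1i\sum_{j=1}^ir_jr_{i+1-j}\quad(i\ge2).$$

By induction, $r_i$ is homogeneous of weight $i$, and the absolute values of its coefficients sum to at most $1$. Direct calculation gives

$$r_3=-XY,\qquad r_4=\tfrac13(2X^2Y-Y^2),\qquad r_6=\tfrac1{15}(2Y^3-11X^2Y^2+2X^4Y).$$

Fix $v\in V$ and $i_0\in\{1,3,4,6\}$. The Vandermonde system

$$\sum_k\dot v_kv_k^{i-1}=\mathbb I[i=i_0],\qquad1\le i\le6,$$

has a solution with $\|\dot v\|_2\le C$. The equation for $i=2$ says that $\dot v$ is tangent to the sphere. Differentiating in this direction gives

$$\partial_{\dot v}\Lambda[G\Phi(v)]=b\,\Lambda\Big[G\Big(r_{i_0}+\sum_{i\ge7}\gamma_ir_i\Big)\Phi(v)\Big],\qquad|\gamma_i|\le C2^i.$$

By Markov's inequality and $m^2/b\le\rho^7$,

$$\|Gr_{i_0}\|\le C\rho^7\|G\|+C\sum_{i\ge7}2^i\|Gr_i\|.$$

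Let $\Gamma=\max_{\mathfrak m\ne Y}\rho^{-\operatorname{wt}(\mathfrak m)}\|\mathfrak m\|$, which is finite because $\Lambda$ is admissible. For a monomial $G\ne Y$ and $i\ge7$ we have $\|Gr_i\|\le\rho^{\operatorname{wt}(G)+i}\Gamma$. Since $i_0\le6$, it follows that

$$\|Gr_{i_0}\|\le C\rho\cdot\rho^{\operatorname{wt}(G)+i_0}\,\Gamma. \tag{10}$$

Every monomial other than $1$ and $Y$ is a combination of at most three such products $Gr_{i_0}$ of the same weight, with bounded coefficients:

- $XY=-r_3$, and every other multiple of $X$ equals $Gr_1$ with $G\ne Y$.
- $Y^j=-3Y^{j-2}r_4+2X^2Y^{j-1}$ for $j=2$ and for $j\ge4$.
- $Y^3=\frac{15}2r_6+\frac{11}2X^2Y^2-X^4Y$.

So (10) gives $\Gamma\le\max(\|1\|,C\rho\Gamma)$. If $C\rho<1$, then $\Gamma=\|1\|$, which is (9).

*Step 3: Extrapolation.* Put $A_0=\Lambda_0[\Phi]$, $A_1=\Lambda_1[\Phi]$ and $A_3=-\frac13\Lambda_1[Y\Phi]$. Let $A^*$ be the largest of their supremum norms on $V$. By (7)–(9), for all $s\in[-1,1]$ and $v\in V$,

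$$\big|\bar H(s,v)-A_0(v)-sA_1(v)-s^3A_3(v)\big|\le C\rho A^*. \tag{11}$$

The matrix with rows $(1,s,s^3)$, $s\in\Sigma$, is invertible, since its determinant is a Vandermonde determinant times $\sum_{s\in\Sigma}s$. Hence

$$A^*\le C\sup_{\Sigma\times V}|\bar H|+C\rho A^*.$$

Fix $\rho$ small enough for Step 2 and to absorb the last term. Then (11) at $s=-1$ proves (6).

*Step 4: Duality.* By (7), the functions $\bar H$ form a space of dimension at most $2(m+1)^2$. Fix $v^0\in V$. By (6) and the separating hyperplane theorem, evaluation at $(-1,v^0)$ lies in $C$ times the convex hull of the signed evaluations at points of the compact set $\Sigma\times V$. By Carathéodory's theorem, $O(m^2)$ of these suffice.

Each such evaluation averages $H$ over at most $7^B$ points of $U_0$, so the combination defines $\sigma$. Let $\nu_1$ be uniform on the rearrangements of the last $B-1$ coordinates of $a(-1,v^0)$. The cost is $O(1)$ and the size is $e^{O(m^2)}$. ∎

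### B.3 Completing the lower bounds

We use two standard inequalities on product spaces.

**Fact 16.**

1. *Consider a product of $k$ finite probability spaces whose atoms all have mass at least $\alpha$. If $Q$ is a sum of functions of at most $m$ factors each, then $\|Q\|_\infty\le((k+1)/\alpha)^m\|Q\|_1$.*
2. *Let $Z_i$ be independent with mean zero and $|Z_i|\le\gamma$. If $r\ge2$ and $r\gamma^2\le1$, then*
$$\Big\|\sum_{A\ne\emptyset}c_A\prod_{i\in A}Z_i\Big\|_r^2\le r\gamma^2\sum_{A\ne\emptyset}c_A^2.$$

*Proof.* For part 1, the reproducing kernel of the space of such functions has diagonal $\sum_{|A|\le m}\prod_{i\in A}(\mathbb P[a_i]^{-1}-1)\le((k+1)/\alpha)^m$. Conclude as in Fact 14.

For part 2, replacing each $Z_i$ by $\gamma$ times a uniform sign can only increase the norm, by convexity. Bonami's inequality [15, Chapter 9] bounds the resulting squared norm by $\sum_{A\ne\emptyset}((r-1)\gamma^2)^{|A|}c_A^2$. ∎

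*Proof of Theorem 9.* In case (a), take $m=\lfloor L\rfloor$ and the gadget of Lemma 12. In case (b), take $m=\lfloor c'\log d\rfloor$ and the gadget of Lemma 11, where $c'$ is small enough that the cost is at most $L$. Then choose the constant in (b) smaller than $c'/200$.

Let $\mathcal V$ be the gadget's function space, and put $W=\max(1,\max_j\|w_j\|_\infty)$. In both cases,

$$N+d\le L^{m/2},\qquad\text{cost}\le L,\qquad\text{size}\le e^{CL^2},\qquad BW^2\le CL^2.$$

Fix a kernel classifier $f=\operatorname{sgn}F$.

*Step 1: Coupling the classes.* Draw $x$ from the positive class. Mark each coordinate with $x_i=\theta_i$ independently with probability $L^{-14}$. Obtain $x'$ by flipping each marked coordinate independently with probability

$$\beta=L^{14}\cdot\frac{2\tau}{\frac12+\tau}\le8L^{-6}.$$

Then $x'$ is distributed as the negative class. It suffices to prove

$$\mathbb P\big[f=+1\text{ on }\mathcal B(x)\text{ and }f=-1\text{ on }\mathcal B(x')\big]=O(1/L), \tag{12}$$

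since then the robust accuracies on the two classes sum to at most $1+O(1/L)$.

Let $k$ be the number of marked coordinates. Each $\langle w_j,x\rangle$ has mean at most $4\tau d$ in absolute value. By Hoeffding's inequality and a union bound, with probability $1-O(1/L)$,

$$k\le2dL^{-14}\qquad\text{and}\qquad|\langle w_j,x\rangle|\le dL^{-4}\ \text{ for all }j.$$

Fix $x$ and the marks with these properties, and assume $f=+1$ on $\mathcal B(x)$. The remaining randomness is the flip pattern $\xi\in\{0,1\}^k$. Reflecting coordinates preserves all our assumptions on the centers, so we may take $x=\mathbf 1$.

Complete each marked coordinate to a block of length $B$ in which it comes first, using distinct unmarked coordinates. Let $S$ be the union of the blocks and $J$ its complement. Then $|S|W^2\le CdL^{-12}$.

*Step 2: Distributions on a block.* Let $\nu_0$ be the average of $|\sigma|/|\sigma|(U_0)$ and the uniform distribution on the support of $\sigma$. Then $|\sigma-\nu_0|\le3L\nu_0$. Put

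$$\nu=(1-\beta)\nu_0+\beta\sigma,\qquad\nu'=(1-\beta)\nu_0+\beta\nu_1.$$

Since $\mathcal V$ contains the constants, $\sigma$ has total mass one. Since $3L\beta\le\frac12$, the measure $\nu$ is a probability distribution with $\nu\ge\nu_0/2$. The density $\lambda=d(\sigma-\nu_0)/d\nu$ has mean zero under $\nu$, satisfies $|\lambda|\le6L$, and gives

$$\nu_0=(1-\beta\lambda)\nu,\qquad\sigma=(1+(1-\beta)\lambda)\nu. \tag{13}$$

Write $\nu_\xi=\bigotimes_i\nu_{\xi_i}$, so that $\mathbb E_\xi\nu_\xi=\nu'^{\otimes k}$. Since $\mathcal V$ contains all linear functions, $\nu^{\otimes k}$ and $\nu'^{\otimes k}$ have the same mean $\bar a\in\mathbb R^S$.

*Step 3: Passing to a polynomial.* Consider the subspace of vectors supported on $J$ whose coordinates sum to zero. Its dimension is $D=|J|-1$. Let $\Pi$ be the orthogonal projection onto it. We use the inputs

$$u_S=a=(a_1,\dots,a_k)\in(U_0\cup U_1)^k,\qquad u_J=\mathbf 1+\eta g,\qquad\eta=\frac{\varepsilon}{2L},$$

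where $g$ lies in the subspace and $\|g\|_2=\sqrt D$. All these inputs have squared norm $d+\eta^2D$.

By incoherence and the bounds in Step 1,

$$\langle\Pi w_j,\Pi w_l\rangle=d\big(\mathbb I[j=l]+O(L^{-4})\big).$$

Put

$$e_j=\frac{\Pi w_j}{\|\Pi w_j\|_2},\qquad\mu_j(a)=\frac{\langle(w_j)_S,a-\bar a\rangle}{\eta\|\Pi w_j\|_2}.$$

Then $\langle w_j,u\rangle$ is a fixed affine function of $\mu_j(a)+\langle e_j,g\rangle$. Since $\|u\|_2$ is constant, $F(u)=\sum_j\varphi_j(\mu_j(a)+\langle e_j,g\rangle)$ for some locally bounded Borel functions $\varphi_j$.

Append to the $e_j$ the normalized projections of the coordinate vectors of $J$, each with $\varphi=0$ and $\mu=0$. Their inner products with the other vectors are $O(W/\sqrt d)$. So Lemma 15 applies, with $M\le N+d$. Because of the appended vectors, $g\in Z$ implies $\|\eta g\|_\infty\le\varepsilon$.

Let $Q(a)=\sum_jq_j(\mu_j(a))$. This polynomial has degree at most $m$, and as a function of any one block it belongs to $\mathcal V$. Call $a$ *typical* if $\|\mu(a)\|_\infty\le L^{-2}$. Lemma 15 gives two properties:

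- $Q(a)>0$ for every typical $a\in U_0^k$.
- If $f=-1$ on $\mathcal B(x')$, then $Q(a)\le0$ for every typical $a\in\prod_iU_{\xi_i}$.

*Step 4: Signs of expectations.* If $a$ is atypical, then $|\langle(w_j)_S,a-\bar a\rangle|\ge c\sqrt d\,L^{-3}$ for some $j$. Under both $\nu^{\otimes k}$ and $\nu'^{\otimes k}$, this inner product is a sum of $k$ independent centered terms bounded by $CL^2$. By Hoeffding's inequality, under either measure,

$$\mathbb P[a\text{ is atypical}]\le2N\exp\Big(-\frac{c\,dL^{-6}}{kL^4}\Big)\le e^{-cL^4}. \tag{14}$$

By part 1 of Fact 16, there is $\Delta=e^{CL^3}$ such that $\|Q\|_\infty\le\Delta\|Q\|_1$ under $\nu^{\otimes k}$ and under every $\nu_\xi$. Under any of these measures, an event of probability at most $1/(4\Delta)$ therefore carries at most a quarter of $\|Q\|_1$. From now on, norms refer to $\nu^{\otimes k}$. By (14) and Step 3,

$$\mathbb E_{\nu^{\otimes k}}Q\ge\tfrac12\|Q\|_1>0. \tag{15}$$

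Let $\mathcal G$ be the set of patterns $\xi$ such that $f=-1$ on $\mathcal B(x')$ and $\nu_\xi(\text{atypical})\le1/(4\Delta)$. The same reasoning gives

$$\mathbb E_{\nu_\xi}Q\le0\qquad\text{for all }\xi\in\mathcal G. \tag{16}$$

By (14) and Markov's inequality, the second condition in the definition of $\mathcal G$ fails with probability at most $4\Delta e^{-cL^4}=O(1/L)$. So it remains to show that $\pi=\mathbb P[\xi\in\mathcal G]$ is $O(1/L)$. Assume $\pi>0$.

*Step 5: Imitating the conditioned flips.* Apply the gadget identity to the flipped blocks one at a time, and then use (13). This gives

$$\mathbb E_{\nu_\xi}Q=\mathbb E_{a\sim\nu^{\otimes k}}\Big[Q(a)\prod_i\big(1+(\xi_i-\beta)\lambda(a_i)\big)\Big].$$

Let $h(a)$ be the expectation of the product over $\xi$, conditioned on $\xi\in\mathcal G$. By (16), $\mathbb E[hQ]\le0$. Expanding the product,

$$h(a)=1+\sum_{A\ne\emptyset}c_A\prod_{i\in A}\sqrt{\beta(1-\beta)}\,\lambda(a_i).$$

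Here the $c_A$ are the coefficients of $\mathbb I_{\mathcal G}/\pi$ in the orthonormal basis $\prod_{i\in A}\frac{\xi_i-\beta}{\sqrt{\beta(1-\beta)}}$. Parseval's identity gives $\sum_Ac_A^2\le1/\pi$.

Apply part 2 of Fact 16 with $\gamma^2=36L^2\beta=O(L^{-4})$ and $r=\log_2\Delta=O(L^3)$. We get

$$\|h-1\|_r^2\le\frac{C}{\pi L}.$$

For the conjugate exponent $r'$, we have $\|Q\|_{r'}\le\|Q\|_\infty^{1/r}\|Q\|_1^{1-1/r}\le2\|Q\|_1$. Hölder's inequality and (15) now yield

$$0\ge\mathbb E[hQ]\ge\big(\tfrac12-2\|h-1\|_r\big)\|Q\|_1.$$

Thus $\|h-1\|_r\ge\frac14$, and so $\pi\le16C/L$. This proves (12) and the theorem. ∎

*Proof of Theorem 4 and of Theorem 7, part 1.* By Theorem 9, it suffices to check that the centers are incoherent with high probability.

For training points, condition on the labels. For $j\ne l$, the inner product $\langle x_j,x_l\rangle$ is a sum of $d$ independent signs, with mean $\pm4\tau^2d$. It exceeds $dL^{-4}$ in absolute value with probability at most $2e^{-cL^{72}}$. There are at most $e^{2L}$ pairs, so a union bound applies.

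For Gaussian centers, Bernstein's inequality gives the same bound for each inner product and for the deviation of each squared norm from $d$. Finally, $\max_j\|w_j\|_\infty>L$ has probability at most $2Nd\,e^{-L^2/2}=o(1)$. ∎
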